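# Exact and Efficient Tests in Linear Models with Stable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian errors, Student's test is both exact and efficient. Under stable errors with unknown tail index and skewness, likelihood tests are only asymptotically valid, while rank tests lose their exactness in the presence of nuisance slopes and carry no information on the intercept. We show that both properties of Student's test can be recovered. For any single linear restriction on the intercept and slopes, we construct a test whose null rejection probability *equals* the nominal level for every sample size, design and value of the nuisance parameters, and whose local power attains the parametric efficiency bound. It neither estimates the tail index nor evaluates a stable density. For restrictions on the slopes, the test is exact under every error distribution and efficient under every density with finite Fisher information. The proofs rest on a general criterion for the existence of exact efficient tests, and on the fact that the identities expressing stability generate the whole orthocomplement of the nuisance scores. For the location problem, we also obtain a test that remains exact under arbitrary heteroskedasticity.

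## 1. Introduction.

In the Gaussian linear model, Student's test settles the problem of testing one linear restriction. It is efficient, and it is *exact*: its null rejection probability equals the nominal level, whatever the sample size, the design and the nuisance parameters. We always use "exact" in this strong sense, which is Neyman and Pearson's similarity.

When variances are infinite, the natural substitutes for Gaussian errors are stable ones, and the usual explanations for Student's result disappear. There is no sufficient statistic of fixed dimension, and affine invariance eliminates neither the tail index $\alpha$ nor the skewness parameter $b$.

Hallin, Swan, Verdebout and Veredas (2011, 2013) therefore proposed rank-based tests and one-step R-estimators, which do not require $\alpha$ to be estimated and are efficient at one prescribed pair $(\alpha_0,b_0)$. Their work leads to the question studied here. Can inference in the stable linear model be exact and, at the same time, efficient at the actual, unknown $(\alpha,b)$? We show that it can, for the intercept as well as for the slopes.

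### 1.1. Inference on regression parameters under stable errors.

Each of the available methods gives up part of this objective.

(a) *Least squares.* The limit law of the Student statistic depends on $\alpha$ and $b$ (Logan et al. 1973). Subsampling restores asymptotic validity (Romano and Wolf 1999), but at the suboptimal rate $n^{1-1/\alpha}$. Student-type tests can be conservative under symmetric stable errors (Ibragimov and Müller 2010), a result that does not cover skewed ones.

(b) *Stable likelihood.* Maximum likelihood is root-$n$ consistent and efficient (DuMouchel 1973; see Kawamo and Masuda 2024 for skewed stable regression). The resulting tests are only asymptotically valid. Maximizing a $p$-value over the nuisance parameters (Berger and Boos 1994; Dufour 2006) bounds the finite-sample level and need not cost asymptotic power, but yields a conservative test.

(c) *Ranks.* Rank tests are exact when the null hypothesis specifies all slopes, and estimated scores make them efficient (Hájek 1962; see Bickel 1982 for estimation). With nuisance slopes, aligned ranks are only asymptotically distribution-free. Moreover, ranks ignore the intercept, hence the expected response. Under skewed errors, signs and signed ranks do not repair this, and no nonparametric method can (Bahadur and Savage 1956).

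(d) *Permutations with nuisance slopes.* Lei and Bickel (2021) obtain an exact test from linear statistics that are exchangeable under cyclic shifts. Related finite-sample tests are due to Pouliot (2023), Guan (2024), Wen et al. (2025) and Li et al. (2026). They do not apply to the intercept and, to our knowledge, none has been shown to attain the efficiency bound at an unknown error density.

A conservative test cannot be made exact by adding random rejections, because its deficit depends on the unknown nuisance parameters. Useful exact tests need not even exist. Mattner (1996) shows that the order statistic is generically complete in smooth parametric families. When it is, an exact test has trivial power against i.i.d. alternatives with the same support.

### 1.2. Exact tests under stable errors.

The stable family escapes this obstruction because it is defined by identities between laws. If $\epsilon_1,\epsilon_2$ are i.i.d. stable with mean zero, then
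$$\mathrm P(\epsilon_1+\epsilon_2>0)=\mathrm P(\epsilon_1>0),$$
whatever the tail index, skewness and scale, and a shift generally destroys this equality. Fisher's exact test, comparing the signs of single observations with the signs of sums over disjoint pairs, is thus already a test for the mean.

Such a test wastes information, and we remove the loss in two steps. First, we show that an exact test asymptotically equivalent to a given one-sided score test exists if and only if the score can be approximated by Hájek projections of bounded statistics with null mean exactly zero (Proposition 2.3). Second, we show that exchangeability and stability provide enough such statistics to approximate every direction orthogonal to the nuisance scores (Proposition 2.5).

Two tools are borrowed. The heat-equation martingale of Section 2.2 comes from the game-theoretic proof of the central limit theorem (Shafer and Vovk 2001); Ramdas and Martinez-Taboada (2026) use a related construction for nonasymptotic confidence sets. The elimination of nuisance slopes through common weights adapts an idea of Lei and Bickel (2021). The study of similar tests through unbiased estimators of zero goes back, for exponential families, to Linnik (1968).

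## 2. Exact tests for regression coefficients.

### 2.1. The model and the main result.

Consider
$$X_i=a+\mathbf c_i'\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with $\mathbf c_i\in\mathbb R^K$, $K\ge0$, and i.i.d. errors with distribution $F$ and characteristic function $\chi$. We call $F$ *strictly stable* if
$$\chi(t)=\exp(-\zeta t^\alpha)\quad (t>0),\qquad 0<\alpha\le2,\quad \operatorname{Re}\zeta>0.\tag{2}$$
For $\alpha\ne1$, one has $\zeta=\gamma^\alpha(1-ib\tan(\pi\alpha/2))$, with scale $\gamma$ and skewness $b$, and every stable law has a unique strictly stable translate. For $\alpha>1$, this is the translate with mean zero. A nonzero combination $\sum_jw_j\epsilon_j$ is again strictly stable, with $\zeta$ replaced by
$$\zeta_{\mathbf w}=\zeta W_++\bar\zeta W_-,\qquad W_\pm:=\sum_j\max(\pm w_j,0)^\alpha.\tag{3}$$

After subtracting a known vector from the responses and changing coordinates, any hypothesis $\lambda_0a+\boldsymbol\lambda'\boldsymbol\beta=r$ becomes $\mathcal H_0:\theta=0$ in
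$$Y_i=\theta d_i+\mathbf z_i'\boldsymbol\eta+\epsilon_i,\qquad \boldsymbol\eta\in\mathbb R^q.\tag{4}$$
There are two cases.

**Case (S), slopes** ($\lambda_0=0$). Here $(d_i,\mathbf z_i)$ is an invertible linear transform of $\mathbf c_i$. The intercept is absorbed in the errors, and the null hypothesis allows *every* distribution $F$.

**Case (M), intercept or mean response** ($\lambda_0=1$). Here $d_i=1$ and $\mathbf z_i=\mathbf c_i-\boldsymbol\lambda$. The null hypothesis allows every strictly stable $F$.

Exactness requires nothing else. The following assumptions are used only for statements about power.

**Assumption (A).** The $\mathbf c_i$ are i.i.d., independent of the errors, with a finite and nonsingular covariance matrix.

**Assumption (B).** In case (S), $F$ has an absolutely continuous density $f$ with finite Fisher information $\mathcal I_f=\mathrm E\varphi_f^2(\epsilon)$, where $\varphi_f=-f'/f$. In case (M), either $F$ is Gaussian, or $\alpha\in(0,2)\setminus\{1\}$ and $|b|<1$.

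All stable densities satisfy (B) in case (S) (Hallin et al. 2011). At the non-Gaussian points allowed in case (M), the stable family is differentiable in quadratic mean with respect to location, $\alpha$, $b$ and $\gamma$ (DuMouchel 1973; the required derivative bounds are listed in Andrews et al. 2009, Section 2).

Let $\mathcal L$ be the Hilbert space of real square-integrable functions $g(\mathbf c,\epsilon)$ with $\mathrm E[g\mid\mathbf c]=0$. The score for $\theta$ is $g_\theta=d\,\varphi_f(\epsilon)$. The nuisance scores form the closed subspace
$$\mathcal N=\{\boldsymbol\mu'\mathbf z\,\varphi_f(\epsilon)+g_0(\epsilon):\ \boldsymbol\mu\in\mathbb R^q,\ g_0\in\mathcal T\}.$$
In case (S), $\mathcal T$ consists of all centered functions in $L^2(F)$. In case (M), it is spanned by the scores for $\alpha,b,\gamma$, or by the score for $\gamma$ alone if $F$ is Gaussian.

The efficient score $g^*$ is the projection of $g_\theta$ on $\mathcal N^\perp$. Put $\mathcal I^*=\|g^*\|^2$. In case (S), $\mathcal I^*$ is $\mathcal I_f$ times the residual variance of $d$ regressed on $(1,\mathbf z)$, the same as if $f$ were known up to location. In case (M), $1/\mathcal I^*$ is the Cramér–Rao bound for $\theta$ in the stable model.

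Write $\Delta_n(g)=n^{-1/2}\sum_ig(\mathbf c_i,\epsilon_i)$ and let $Z$ be standard normal. Fix a level $p\in(0,1)$, and set
$$A_1=\{x:x>\Phi^{-1}(1-p)\},\qquad A_2=\{x:|x|>\Phi^{-1}(1-p/2)\}.$$
As usual, a test is a statistic with values in $[0,1]$.

**Theorem 2.1.** *In each of the cases (S) and (M), there is a sequence of tests $\psi_n$, depending on no unknown quantity, with the following properties.*

*(i) For every $n$, every fixed design, every $\boldsymbol\eta$ and every $F$ allowed by $\mathcal H_0$, one has $\mathrm E\psi_n=p$ when $\theta=0$.*

*(ii) Under (A) and (B), $\mathcal I^*>0$ and, when $\theta=0$,*
$$\psi_n=\mathbf 1\{\Delta_n(g^*)/\sqrt{\mathcal I^*}\in A_2\}+o_{\rm P}(1).$$
*Hence the power at $\theta=\tau/\sqrt n$ tends to $\mathrm P(Z+\tau\sqrt{\mathcal I^*}\in A_2)$.*

*(iii) Under (A) and (B), the power at every fixed $\theta\neq0$ tends to one.*

The limit in (ii) is the power envelope of all asymptotically unbiased tests (Choi et al. 1996), so exactness has no first-order cost. Inverting the tests gives confidence sets with coverage exactly $1-p$. They cover each local alternative with the same limiting probability as the efficient Wald interval.

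The next two subsections construct $\psi_n$. Proofs are given in the Appendix.

### 2.2. From exact kernels to exact tests.

Let $A$ be $A_1$ or $A_2$. Given numbers $\xi_1,\dots,\xi_B$ with $|\xi_k|\le\kappa$, put $S_k=\sum_{j\le k}\xi_j$, $t_k=\sum_{j\le k}\xi_j^2$ and
$$u(t,x)=\mathrm P\left(\frac{x+(1+\sqrt\kappa-t)^{1/2}Z}{(1+\sqrt\kappa)^{1/2}}\in A\right),\qquad t<1+\sqrt\kappa .$$
Let $J_0$ be the first $k$ with $t_k>1$, or $B$ if there is none. For $k\le J_0$, define
$$M_k=p+\sum_{j\le k}\partial_xu(t_{j-1},S_{j-1})\,\xi_j.\tag{5}$$
We stop as soon as the next step could leave $[0,1]$. That is, $J$ is the first $k<J_0$ with $\kappa|\partial_xu(t_k,S_k)|>\min(M_k,1-M_k)$, or $J_0$ if there is none.

**Proposition 2.2.** *Let the $\xi_k$ be independent, centered and bounded by $\kappa$. Then $0\le M_J\le1$ and $\mathrm EM_J=p$. Along any sequence with $\kappa\to0$ and $\sum_k\mathrm E\xi_k^2\to1$, one has $M_J=\mathbf 1\{S_B\in A\}+o_{\rm P}(1)$.*

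Consider for a moment i.i.d. observations $O_i$ in any space, with an arbitrary null family $\mathcal P$. An *exact kernel* is a bounded function $h(O_1,\dots,O_N)$, of any order $N$, with mean zero under every member of $\mathcal P$. Its Hájek projection at $\mathrm P\in\mathcal P$ is $h^\sharp(o)=\sum_{j\le N}\mathrm E[h\mid O_j=o]$. For centered $g\in L^2(\mathrm P)$,
$$\langle h^\sharp,g\rangle=\mathrm E\Big[h\sum_{j\le N}g(O_j)\Big].\tag{6}$$

**Proposition 2.3.** *Let $\mathrm P\in\mathcal P$, and let $g\in L^2(\mathrm P)$ be centered with norm one. There exist tests, exact on $\mathcal P$, that equal $\mathbf 1\{n^{-1/2}\sum_ig(O_i)\in A_1\}+o_{\rm P}(1)$ if and only if $g$ lies in the closed linear span of the Hájek projections of exact kernels.*

This criterion concerns one distribution at a time. To be efficient at all distributions at once, we let the data select the kernel.

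Return to (4), with $O_i=(\mathbf c_i,Y_i)$. Let $\mathcal K$ be a countable set of kernels that are bounded by one, are unchanged when $\mathbf z_i'\boldsymbol\eta$ is added to the $Y_i$, and have null mean zero for every fixed value of the regressors. Let $\mathcal S(\mathcal K)\subset\mathcal L$ be the closed span of their Hájek projections.

For each $N$, form the U-statistics on $N$ observations of the members of $\mathcal K$ of order at most $N$. Take all their finite linear combinations with rational coefficients whose absolute values sum to at most one. Enumerate the resulting kernels as $V_1,V_2,\dots$, with orders $N_1,N_2,\dots$. Put $n_0=\lfloor n^{3/4}\rfloor$, $\delta=n^{-1/8}$ and $\ell=\log n$. The test $\psi_n$ is obtained in three steps.

1. In the first $n_0$ observations, replace $Y_i$ by $Y_i+\delta d_i$. For each $j\le\ell$ with $N_j\le\ell$, cut these observations into disjoint blocks of size $N_j$. Let $\hat m_j$ be the average of $V_j$ over the blocks, and let $\hat\sigma_j$ be its root mean square plus $1/\ell$.
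2. Select the first $j$ maximizing $\hat m_j/(\sqrt{N_j}\,\hat\sigma_j)$, and write $V,N,\hat\sigma$ for the corresponding quantities.
3. Cut the remaining, unshifted observations into $B=\lfloor(n-n_0)/N\rfloor$ blocks of size $N$. Set $\psi_n=M_J$, with $A=A_2$, $\kappa=1/(\hat\sigma\sqrt B)$ and $\xi_k=\kappa V(\text{block }k)$.

If $n$ is too small for these steps, set $\psi_n=p$.

**Proposition 2.4.** *The test $\psi_n$ is exact for every $n$ and every design. Suppose that (A) holds and $\mathcal I_f<\infty$, and let $g_{\mathcal K}$ be the projection of $g_\theta$ on $\mathcal S(\mathcal K)$.*

*(i) If $g_{\mathcal K}\ne0$, then $\psi_n=\mathbf 1\{\Delta_n(g_{\mathcal K})/\|g_{\mathcal K}\|\in A_2\}+o_{\rm P}(1)$ under $\mathcal H_0$.*

*(ii) The power tends to one at any fixed $\theta$ under which some $h\in\mathcal K$ has nonzero mean.*

### 2.3. Exact kernels for the linear model.

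Arrange $Lm$ observations in an array with $L$ rows and $m$ columns. Call $\mathbf w\in\mathbb R^m$ *aligning* if
$$\sum_{j=1}^mw_j\mathbf z_{lj}=\mathbf 0\qquad\text{for all } l=1,\dots,L.\tag{7}$$
Under $\mathcal H_0$, the row sums $e_l=\sum_jw_jY_{lj}=\sum_jw_j\epsilon_{lj}$ are free of $\boldsymbol\eta$. Unlike ordinary residuals, they are exactly i.i.d. In case (M), they are also strictly stable, unless $\mathbf w=\mathbf 0$.

To obtain a countable family, let $\mathbf w$ be the orthogonal projection of a vector in $\mathbb Q^m$ on the space of aligning vectors. Let $\mathbf 1_C$ indicate that the regressors of the array lie in a box $C$ with rational corners. We use all $m\geq1$ and two kinds of kernels.

*Exchangeability kernels* have $L=2$. For rational $t$, they are
$$\mathbf 1_C\,\big(\mathbf 1\{e_1\le t\}-\mathbf 1\{e_2\le t\}\big).\tag{8}$$

*Stability kernels* have $L=6$. Put $\mathbf e=(e_1,e_2,e_3)$ and $\tilde{\mathbf e}=(e_4,e_5,e_6)$. For rational $v>0$ and a rational box $E\subset\mathbb R^3$, they are (with $\mathbf 0/0=\mathbf 0$)
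$$\mathbf 1_C\left(\mathbf 1\Big\{\frac{\mathbf e+v\tilde{\mathbf e}}{|\mathbf e+v\tilde{\mathbf e}|}\in E\Big\}-\mathbf 1\Big\{\frac{\mathbf e}{|\mathbf e|}\in E\Big\}\right).\tag{9}$$

Kernels (8) have null mean zero for every $F$. Kernels (9) have null mean zero for every strictly stable $F$, since $\mathbf e+v\tilde{\mathbf e}$ is then distributed as $(1+v^\alpha)^{1/\alpha}\mathbf e$.

**Proposition 2.5.** *Let $\mathcal K$ consist of the kernels (8) in case (S), and of the kernels (8) and (9) in case (M). Under (A) and (B),*
$$\mathcal S(\mathcal K)=\mathcal N^\perp .$$
*Moreover, $g^*\neq0$, and under every $\theta\ne0$ some $h\in\mathcal K$ has nonzero mean.*

Theorem 2.1 follows from Propositions 2.4 and 2.5, together with Le Cam's third lemma for the local power.

**Remark.** If $p$ is rational and $F$ is continuous, external randomization can be avoided for all large $n$. Retain only those $V_j$ whose coefficients, as combinations of members of $\mathcal K$, have a common denominator at most $\ell$. In each step of (5), round the coefficient of $V$ toward zero to a multiple of $2^{-\lceil2\log_2n\rceil}$, which changes the $M_k$ by at most $1/n$. Then $L!\,\psi_n$ is an integer for $L=\lfloor n^{1/4}\rfloor$. Set aside $L(Lq+1)=o(n)$ observations and form $L$ row sums with a nonzero aligning vector. Their ranks are uniform over the $L!$ permutations under $\mathcal H_0$, and can replace the random draw. Parts (i) and (ii) of Theorem 2.1 are unaffected.

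## 3. Heteroskedastic errors.

The same construction can handle a number of nuisance parameters that grows with $n$. Consider the location model $Y_i=\theta+\epsilon_i$, and let $\mathcal K$ consist of the kernels
$$\mathbf 1\{v_1Y_1+v_2Y_2+v_3Y_3>0\}-\mathbf 1\{Y_1>0\},\tag{10}$$
with rational $v_1,v_2>0$ and $v_3\ge0$.

**Proposition 3.1.** *Let $\psi_n$ be the test of Section 2.2 based on (10).*

*(i) It is exact whenever the $\epsilon_i$ are independent and strictly stable with a common, unknown value of $\mathrm P(\epsilon_i>0)$. Their scales and tail indices may otherwise vary arbitrarily with $i$.*

*(ii) Under i.i.d. errors satisfying (B) in case (M), it has nontrivial power against alternatives $\theta=\tau/\sqrt n$, $\tau\ne0$. If moreover $b=0$, it attains the bound of Theorem 2.1(ii).*

Part (i) covers errors $\gamma_i\epsilon_i^0$ with i.i.d. strictly stable $\epsilon_i^0$ and arbitrary positive scales. By conditioning, it also covers any volatility process independent of the $\epsilon^0_i$. By part (ii), this protection costs nothing at symmetric stable laws, relative to a homoskedastic likelihood analysis with unknown skewness.

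The simplest kernel (10) has $(v_1,v_2,v_3)=(1,1,0)$. Its U-statistic is Wilcoxon's signed-rank statistic minus the sign statistic, both written as proportions. Under skewness, each of the two has an unknown null mean, but the two means coincide.

## 4. Conclusion.

An unknown tail index and skewness do not force a choice between exactness and efficiency. For the slopes, exchangeability gives both, even with nuisance regressors and an unspecified error density. For the intercept and the mean response, stability itself plays the role that sufficiency and invariance play in the Gaussian model.

These are attainability results. The tuning constants were chosen for the proofs, the tests depend on the ordering of the observations, and we make no claim about small-sample power. The confidence sets need not be intervals. Efficiency is established for a single restriction and i.i.d. regressors, and in case (M) it leaves out $\alpha=1$ and totally skewed laws.

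## 5. Appendix.

**Proof of Proposition 2.2.** By the definition of $J$, the stopped process remains in $[0,1]$. It is a martingale, so $\mathrm EM_J=p$.

Assume $\kappa\le1/2$. We have $u(0,0)=p$ and $\partial_tu=-\frac12\partial_x^2u$. Differentiating the Gaussian density gives $|\partial_x^ru|\le\sqrt{r!}\,(1+\sqrt\kappa-t)^{-r/2}$. For $t\le1$ and $|\xi|\le\kappa$, there are $t'\in[t,t+\xi^2]$ and $x'$ between $x$ and $x+\xi$ such that
$$u(t+\xi^2,x+\xi)-u(t,x)-\xi\,\partial_xu(t,x)=\tfrac12\xi^2\big[\partial_x^2u(t,x')-\partial_x^2u(t',x+\xi)\big].$$
Since $1+\sqrt\kappa-t'\ge\sqrt\kappa/2$, the right side is at most $\frac12\xi^2(7\kappa^{1/4}+10\kappa)$ in absolute value. Summing, and using $t_{J_0}\le5/4$, we obtain the pathwise bound
$$|M_k-u(t_k,S_k)|\le11\kappa^{1/4},\qquad k\le J_0.\tag{11}$$

On $\{J<J_0\}$, one has $\min(M_J,1-M_J)\le\kappa^{3/4}$. By (11), both $M_k+11\kappa^{1/4}$ and $1-M_k+11\kappa^{1/4}$ are nonnegative martingales up to time $J_0$, and on that event one of them is at most $12\kappa^{1/4}$ at time $J$. Hence $\mathrm E|M_{J_0}-M_J|\le24\kappa^{1/4}$.

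Since $\operatorname{Var}t_B\le\kappa^2\mathrm Et_B$, we have $t_B\to1$ in $L^2$. Therefore $t_{J_0}\to1$ in probability, and
$$\mathrm E(S_B-S_{J_0})^2=\mathrm E(t_B-t_{J_0})\le\mathrm E|t_B-1|\to0.$$
By Lindeberg's theorem, $S_B$ is asymptotically standard normal. It follows that $u(t_{J_0},S_{J_0})=\mathbf 1\{S_B\in A\}+o_{\rm P}(1)$, and (11) completes the proof. $\square$

**Proof of Proposition 2.3.** Let $\mathcal S$ be the closed span in the statement. For an exact kernel $V$ of order $N$ and variance $\sigma^2$, (6) with $g=V^\sharp$ and the Cauchy–Schwarz inequality give
$$\|V^\sharp\|\le\sqrt N\sigma.\tag{12}$$
If $V$ is a fixed linear combination of U-statistics computed on $N$ observations, then $V^\sharp$ does not depend on $N$, and $N\sigma^2\to\|V^\sharp\|^2$ as $N\to\infty$ (Hoeffding 1948). Consequently, for any $g$,
$$\sup_V\frac{\langle V^\sharp,g\rangle}{\sqrt N\sigma}=\|\text{projection of $g$ on }\mathcal S\|.\tag{13}$$
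The same argument proves (13) for the list $V_1,V_2,\dots$ and the space $\mathcal S(\mathcal K)$.

Suppose $g\in\mathcal S$. Choose kernels for which the ratio in (13) tends to one. Run through them so slowly that $N/n\to0$ and $\kappa=\|V\|_\infty/(\sigma\sqrt B)\to0$, where $B=\lfloor n/N\rfloor$. With $\xi_k=V(\text{block }k)/(\sigma\sqrt B)$, both $S_B$ and $\Delta_n(g)$ have variance one, and
$$\operatorname{Cov}(S_B,\Delta_n(g))=\sqrt{\frac{BN}n}\;\frac{\langle V^\sharp,g\rangle}{\sqrt N\sigma}\to1.\tag{14}$$
Thus $S_B-\Delta_n(g)=o_{\rm P}(1)$, and Proposition 2.2 provides the tests.

Conversely, if $\psi_n$ are such tests, then $\psi_n-p$ is an exact kernel. For centered $g'\perp\mathcal S$, (6) gives $\mathrm E[\psi_n\Delta_n(g')]=0$. By the central limit theorem and uniform integrability, this expectation tends to $\langle g,g'\rangle\,\mathrm E[Z\mathbf 1\{Z\in A_1\}]$. So $g\perp g'$ for all such $g'$, and $g\in\mathcal S$. $\square$

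**Proof of Proposition 2.4.** Under $\mathcal H_0$, given the design and the first $n_0$ observations, the $\xi_k$ are independent, centered and bounded by $\kappa$. Exactness follows from Proposition 2.2. By invariance, we take $\boldsymbol\eta=\mathbf 0$ from now on.

Let $f_\theta(\mathbf c,y)=f(y-\theta d)$. Norms and integrals of these densities are taken with respect to the law of $\mathbf c$ times Lebesgue measure. Differentiability in quadratic mean gives
$$\sqrt{f_\delta}=\sqrt{f_0}\,(1+\delta g_\theta/2)+\delta r_\delta,\qquad\|r_\delta\|_2\to0,$$
and $\|f_{\theta+\delta}-f_\theta\|_1=O(\delta)$. Fix the true value $\theta$, and put $\sigma_j^2=\mathrm E_\theta V_j^2$. There are at most $\ell$ candidate kernels, each averaged over at least $n_0/(2\ell)$ blocks. By Chebyshev's inequality, uniformly over the candidates,
$$\hat m_j=\mathrm E_{\theta+\delta}V_j+O_{\rm P}(\ell n^{-3/8}),\qquad \hat\sigma_j=\sigma_j+1/\ell+o_{\rm P}(1/\ell).\tag{15}$$
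For the second statement, we also used that the shift changes $\mathrm EV_j^2$ by $O(\ell\delta)$.

(i) Let $\theta=0$. Expanding the product density of a block yields
$$\mathrm E_\delta V_j=\int V_j^\sharp(f_\delta-f_0)+O(\ell^2\delta^2).$$
Now $f_\delta-f_0=\delta g_\theta f_0+2\delta r_\delta\sqrt{f_0}+(\sqrt{f_\delta}-\sqrt{f_0})^2$. Using $|V_j^\sharp|\le\ell$ and (12), we get, uniformly in $j$,
$$\delta^{-1}\mathrm E_\delta V_j=\langle V_j^\sharp,g_\theta\rangle+o(\sqrt{N_j}\,\sigma_j)+O(\ell^2\delta).$$
Together with (15), this shows that the selection criterion, divided by $\delta$, equals $R_j+o_{\rm P}(1)$ uniformly, where
$$R_j=\frac{\langle V_j^\sharp,g_{\mathcal K}\rangle}{\sqrt{N_j}\,(\sigma_j+1/\ell)},\qquad |R_j|\le\|g_{\mathcal K}\|\,\frac{\sigma_j}{\sigma_j+1/\ell}.$$
By (13), $\max_jR_j\to\|g_{\mathcal K}\|>0$. The selected kernel, with standard deviation $\sigma$, therefore satisfies
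$$\frac{\sigma}{\hat\sigma}\to1,\qquad\frac{\langle V^\sharp,g_{\mathcal K}\rangle}{\sqrt N\hat\sigma}\to\|g_{\mathcal K}\|$$
in probability. Also $\kappa\le\ell/\sqrt B\to0$. Condition on the first $n_0$ observations, which contribute $o_{\rm P}(1)$ to $\Delta_n$. The computation (14) gives $S_B=\Delta_n(g_{\mathcal K})/\|g_{\mathcal K}\|+o_{\rm P}(1)$, and Proposition 2.2 applies.

(ii) Some fixed $V_j$ has positive mean under $\theta$, and the shift changes all candidate means by $O(\ell\delta)$. By (15), there is $c>0$ such that, with probability tending to one, the selected kernel satisfies $\mathrm E_\theta V\ge c\hat\sigma$ and $\mathrm E_\theta V^2\le\hat\sigma^2$. Conditionally, each $\xi_k$ then has mean at least $c/\sqrt B$ and second moment at most $1/B$.

By the inequalities of Chebyshev and Kolmogorov, $t_{\lceil B/4\rceil}\le1/2$ with probability tending to one, and $\min_{k\ge B/4}S_k\to\infty$ in probability. For $t\le1/2$, one has $u(t,x)\ge\mathrm P(Z/\sqrt2\in A_2)>0$. The pathwise bound (11) now shows that $M_k$ stays bounded away from zero and that $M_{J_0}\to1$. If $J<J_0$, it is thus $1-M_J$ that is at most $\kappa^{3/4}$. In either case, $\psi_n\to1$ in probability. $\square$

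The proof of Proposition 2.5 uses the following lemma several times.

**Lemma 5.1.** *Let $\omega,\omega_1,\omega_2,\dots$ be i.i.d., and let $\mathbf x(\omega)\in\mathbb R^r$ have a nonsingular covariance matrix. Let $D(\omega,s)$ be complex-valued, measurable, and continuous in $|s|<s_0\le\infty$, with $D(\omega,0)=0$. Suppose that, for every $m$, almost surely,*
$$\sum_{j\le m}D(\omega_j,w_j)=0\quad\text{whenever}\quad\sum_{j\le m}w_j\mathbf x(\omega_j)=\mathbf 0\ \text{ and }\ \max_j|w_j|<s_0.$$
*Then there is $\boldsymbol\mu\in\mathbb C^r$ such that, almost surely, $D(\omega,s)=s\,\boldsymbol\mu'\mathbf x(\omega)$ for all $|s|<s_0$. If $D$ does not depend on $\omega$, then $D=0$.*

**Proof.** The case $r=0$ is immediate. Otherwise, for some constant $C_0$, any $r$ of the vectors form with positive probability a basis whose matrix has an inverse of norm at most $C_0$. Fix a typical sequence $(\omega_j)$. It contains infinitely many disjoint bases of this kind, and the hypothesis holds for each of its finite subfamilies.

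Expand $\mathbf y$ in the $k$th basis as $\sum_jw_j\mathbf x(\omega_j)$, and put $H_k(\mathbf y)=\sum_jD(\omega_j,w_j)$. The $H_k$ are continuous on a common neighborhood of zero, and vanish at zero. For distinct $k_1,k_2,k_3$,
$$H_{k_1}(\mathbf y_1)+H_{k_2}(\mathbf y_2)+H_{k_3}(\mathbf y_3)=0\qquad\text{if }\mathbf y_1+\mathbf y_2+\mathbf y_3=\mathbf 0.$$
Taking $\mathbf y_3=\mathbf 0$ shows that all $H_k$ equal one odd function $H$. This function is locally additive, so $H(\mathbf y)=\boldsymbol\mu'\mathbf y$ near zero.

For almost every further $\omega$, cancel $s\mathbf x(\omega)$ by letting each of $k$ bases carry $-s\mathbf x(\omega)/k$, with $k$ large. This gives $D(\omega,s)=-kH(-s\mathbf x(\omega)/k)=s\boldsymbol\mu'\mathbf x(\omega)$. If $D$ is free of $\omega$, then $\boldsymbol\mu'\mathbf x$ is almost surely constant, which forces $\boldsymbol\mu=\mathbf 0$. $\square$

**Proof of Proposition 2.5.** Differentiate $\mathrm Eh=0$ with respect to $\boldsymbol\eta$, and along the null families $(1+tg_0)\,dF$ with bounded centered $g_0$ in case (S), or with respect to the stable parameters in case (M). By (6), this gives $\mathcal N\perp\mathcal S(\mathcal K)$.

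Conversely, let $g\in\mathcal L$ be orthogonal to $\mathcal S(\mathcal K)$. We must show that $g\in\mathcal N$. Since the box $C$ is arbitrary, the orthogonality relations (6) hold conditionally on almost every array of regressors. In Lemma 5.1, $\omega_j$ will be the regressors in column $j$, and $\mathbf x(\omega_j)=(\mathbf z_{1j},\dots,\mathbf z_{Lj})$. Identities that are continuous in $\mathbf w$ extend from our countable family to all aligning vectors.

*Step 1: exchangeability.* Put $\hat g(\mathbf c,s)=\mathrm E[g(\mathbf c,\epsilon)e^{is\epsilon}\mid\mathbf c]$. By (8), the two signed measures
$$\mathrm E\Big[\mathbf 1\{e_l\in\cdot\}\sum_jg(O_{lj})\ \Big|\ \text{regressors}\Big],\qquad l=1,2,$$
coincide. Taking Fourier transforms, we get, for all aligning $\mathbf w$,
$$\sum_j\big[\hat g(\mathbf c_{1j},w_j)-\hat g(\mathbf c_{2j},w_j)\big]\prod_{k\ne j}\chi(w_k)=0.\tag{16}$$
Choose $s_0$ such that $\chi$ has no zero in $(-s_0,s_0)$. Dividing (16) by $\prod_k\chi(w_k)$ and applying Lemma 5.1, we find that, for almost every $(\mathbf c_1,\mathbf c_2)$ and all $|s|<s_0$,
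$$\hat g(\mathbf c_1,s)-\hat g(\mathbf c_2,s)=s\chi(s)(\boldsymbol\mu_1'\mathbf z_1+\boldsymbol\mu_2'\mathbf z_2).\tag{17}$$

For arbitrary real $s$, take $w_1=s$ and complete it to an aligning vector whose other entries lie in $(-s_0,s_0)$, as in the proof of the lemma. Insert (17) for the columns $j\ge2$ in (16), and divide by $\prod_{k\ge2}\chi(w_k)$. This proves (17) for all $s$.

Now fix a typical $\mathbf c_2$, and note that $\mathrm E[\varphi_f(\epsilon)e^{is\epsilon}]=is\chi(s)$. By uniqueness of Fourier transforms, and after taking real parts,
$$g=\boldsymbol\mu'\mathbf z\,\varphi_f(\epsilon)+g_0(\epsilon),$$
with $\boldsymbol\mu\in\mathbb R^q$ and $g_0\in L^2(F)$ centered. Thus $g\in\mathcal N$ in case (S). In case (M), $g_0$ is itself orthogonal to $\mathcal S(\mathcal K)$, and it remains to prove that $g_0\in\mathcal T$.

*Step 2: stability.* Put
$$\Lambda(t)=\mathrm E[g_0(\epsilon)e^{it\epsilon}]/\chi(t).$$
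This function is continuous, with $\Lambda(0)=0$ and $\Lambda(-t)=\overline{\Lambda(t)}$. Fix a rational $v>0$, and define
$$\nu=(1+v^\alpha)^{1/\alpha},\qquad R(t)=\Lambda(t/\nu)+\Lambda(vt/\nu)-\Lambda(t).$$
Fix also a typical array with six rows, and a nonzero aligning $\mathbf w$ from the countable family. Both $e_1$ and $(e_1+ve_4)/\nu$ have the law $F_{\mathbf w}$ given by (3), which again satisfies (B). Write $\chi_{\mathbf w}$ for its characteristic function. The signed measure
$$\Xi=\mathrm E\Big[\mathbf 1\Big\{\frac{e_1+ve_4}\nu\in\cdot\Big\}\sum_j\big(g_0(\epsilon_{1j})+g_0(\epsilon_{4j})\big)\Big]-\mathrm E\Big[\mathbf 1\{e_1\in\cdot\}\sum_jg_0(\epsilon_{1j})\Big]$$
is absolutely continuous, with Fourier transform $\chi_{\mathbf w}(t)\sum_jR(w_jt)$. Orthogonality to the kernels (9) says that
$$\Xi\otimes F_{\mathbf w}\otimes F_{\mathbf w}+F_{\mathbf w}\otimes\Xi\otimes F_{\mathbf w}+F_{\mathbf w}\otimes F_{\mathbf w}\otimes\Xi\tag{18}$$
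annihilates every bounded measurable function on $\mathbb R^3$ that is invariant under positive dilations.

For real $s$, let $m_\pm(s)=\int_{\pm x>0}|x|^{is}\,dF_{\mathbf w}$. By Zolotarev (1986, Section 2.6), for some $\gamma_*>0$,
$$m_\pm(s)=\gamma_*^{is}\,\frac{\sinh(\pi\rho_\pm s)}{\sinh(\pi s)}\,\frac{\Gamma(1-is/\alpha)}{\Gamma(1-is)},\qquad\rho_\pm=\mathrm P(\pm e_1>0)\in(0,1).$$
These functions never vanish. Define the continuous functions $r_\pm(s)=m_\pm(s)^{-1}\int_{\pm x>0}|x|^{is}\,d\Xi$. Apply (18) to $\prod_{l\le3}|x_l|^{is_l}$ restricted to any orthant. This gives
$$r_\pm(s_1)+r_\pm(s_2)+r_\pm(s_3)=0\qquad\text{if }s_1+s_2+s_3=0,$$
for all eight choices of signs. Hence $r_+=r_-$ is additive. Since $r_\pm(-s)=\overline{r_\pm(s)}$, we have $r_\pm(s)=ik_0s$ with $k_0$ real.

The $L^1$-derivative at $\tau=0$ of the density of $\exp(\tau)e_1$ has Mellin transforms $is\,m_\pm(s)$ and Fourier transform $t\chi_{\mathbf w}'(t)$. By uniqueness of Mellin transforms, $\Xi$ is $k_0$ times this derivative. Therefore
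$$\sum_jR(w_jt)=-k_0\alpha\,\zeta_{\mathbf w}t^\alpha,\qquad t>0,\tag{19}$$
where the real number $k_0$ may depend on $\mathbf w$ and $v$.

*Step 3: removing the weights.* For $\tau>0$, (19) shows that $D(s)=R(\tau s)-\tau^\alpha R(s)$ satisfies $\sum_jD(w_j)=0$ for all aligning $\mathbf w$. By Lemma 5.1, $D=0$. So $R(t)=y\zeta t^\alpha$ for $t>0$, with some $y\in\mathbb C$, and (19) reads
$$y\zeta W_++\bar y\bar\zeta W_-=-k_0\alpha\,\zeta_{\mathbf w}.$$
Multiplying by $\bar\zeta_{\mathbf w}$ and taking imaginary parts, we get $(W_+^2-W_-^2)\operatorname{Im}y=0$. Lemma 5.1, applied to the nonzero function $\operatorname{sign}(s)|s|^\alpha$, shows that, for some $m$ and with positive probability, an aligning vector has $W_+\ne W_-$. Thus $y$ is real. By continuity, these conclusions hold for all $v>0$.

*Step 4: the functional equation.* Put $G(x)=\Lambda(x^{1/\alpha})/\zeta$ for $x>0$. With $\varrho=\nu^{-\alpha}$, we have shown that
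$$G(\varrho x)+G((1-\varrho)x)-G(x)=y(\varrho)\,x,\qquad 0<\varrho<1,$$
with $y(\varrho)$ real. For each $\tau>0$, the continuous function $x\mapsto G(\tau x)-\tau G(x)$ is therefore additive, hence linear. So $G(\tau x)/(\tau x)-G(x)/x$ does not depend on $x$, which gives
$$G(x)=x(a_0+a_1\log x),\qquad a_0,a_1\in\mathbb C.$$
Then $y(\varrho)=a_1[\varrho\log\varrho+(1-\varrho)\log(1-\varrho)]$, so $a_1$ is real. We conclude that
$$\Lambda(t)=\zeta t^\alpha(a_0+\alpha a_1\log t),\qquad t>0,\quad a_0\in\mathbb C,\ a_1\in\mathbb R.\tag{20}$$

The function $\Lambda$ associated with a parametric score is the corresponding derivative of $\log\chi(t)=-\zeta t^\alpha$. For $\alpha\notin\{1,2\}$, the derivatives with respect to $\gamma$ and $b$ span $\mathbb Ct^\alpha$ over the reals. The derivative with respect to $\alpha$ equals $-\zeta t^\alpha\log t$ modulo that span. Hence (20) implies $g_0\in\mathcal T$.

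If $F$ is Gaussian, $g_0\in L^2(F)$ makes $\Lambda$ entire. Then (20) and $\Lambda(-t)=\overline{\Lambda(t)}$ force $\Lambda$ to be a real multiple of $t^2$, so $g_0$ is a multiple of the scale score. This proves $\mathcal S(\mathcal K)=\mathcal N^\perp$.

*Step 5: the remaining claims.* In case (S), $g^*\ne0$ by (A). In case (M), $g_\theta\in\mathcal N$ would imply $\varphi_f\in\mathcal T$, again by (A). But $\varphi_f$ corresponds to $\Lambda(t)=it$, which is not of the form (20) when $\alpha\neq1$.

Finally, let $\theta\ne0$. Each $e_l$ is then shifted by $\theta\sum_jw_jd_{lj}$. If all kernels (8) had mean zero in case (S), the shifts of the two rows would agree for all aligning $\mathbf w$. By Lemma 5.1, $d_1-d_2$ would be a linear function of $(\mathbf z_1,\mathbf z_2)$, contrary to (A).

In case (M), Lemma 5.1 with $D(s)=s$ shows that, with positive probability, some aligning $\mathbf w$ has $x_0:=\theta\sum_jw_j\ne0$. For such $\mathbf w$,
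$$\mathrm P(e_1>0)=1-F_{\mathbf w}(-x_0)\ne1-F_{\mathbf w}(-2^{1-1/\alpha}x_0)=\mathrm P(e_1+e_4>0),$$
because $\alpha\ne1$ and $F_{\mathbf w}$ is strictly increasing. So some kernel (9) has nonzero mean. $\square$

**Proof of Proposition 3.1.** (i) For $t>0$, write the characteristic function of $\epsilon_j$ as $\exp\{-(\gamma_jte^{-i\vartheta_j})^{\alpha_j}\}$, with $\gamma_j>0$ and $\alpha_j|\vartheta_j|<\pi/2$. Suppose first that all $\vartheta_j$ equal $\vartheta$. The characteristic function of $\sum_jv_j\epsilon_j$ is then $H(te^{-i\vartheta})$, where
$$H(x)=\exp\Big\{-\sum_j(\gamma_jv_jx)^{\alpha_j}\Big\}.$$
The function $H$ is real on the positive axis. In the sector between the arguments $0$ and $-\vartheta$, it is analytic, tends to one at the origin and decays rapidly at infinity. Fourier inversion and rotation of the contour give
$$\mathrm P\Big(\sum_jv_j\epsilon_j>0\Big)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}H(te^{-i\vartheta})\,\frac{dt}t=\frac12+\frac\vartheta\pi,$$
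the last term coming from a small arc around the origin.

Applied to a single variable, this formula shows that a common $\mathrm P(\epsilon_j>0)$ means a common $\vartheta_j$. Thus (10) has mean zero on any three distinct observations. The $\xi_k$ are conditionally independent and centered, and Proposition 2.2 gives exactness.

(ii) For $(v_1,v_2,v_3)=(1,1,0)$, differentiating $\mathrm E_\theta h$ gives $\langle h^\sharp,g_\theta\rangle=(2^{1-1/\alpha}-1)f(0)\ne0$. So $g_{\mathcal K}\ne0$, and Proposition 2.4 gives nontrivial local power.

Now let $b=0$ and, without loss of generality, $\gamma=1$. As before, $\mathcal S(\mathcal K)\perp\mathcal N$, so it suffices to prove that $g^*\in\mathcal S(\mathcal K)$. Let $g\perp\mathcal S(\mathcal K)$, and put $\hat g(t)=\mathrm E[g(\epsilon)e^{it\epsilon}]$. By the Cauchy–Schwarz inequality, $\hat g(t)=O(t^{\alpha/2})$ near zero. Hence
$$T(x)=\int_0^\infty e^{-(1/x-1)t^\alpha}\operatorname{Im}\hat g(t)\,\frac{dt}t,\qquad0<x<1,$$
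is continuous, with $T(0+)=0$.

For positive $v_1,v_2,v_3$, put $x_j=v_j^\alpha/\sum_kv_k^\alpha$. By (6) and Fourier inversion, orthogonality to (10) reads
$$T(x_1)+T(x_2)+T(x_3)=\pi\,\mathrm E[g(\epsilon)\mathbf 1\{\epsilon>0\}].$$
By continuity, this holds on the whole open simplex, so $T$ is linear. Uniqueness of Laplace transforms shows that $\operatorname{Im}\hat g(t)$ is a multiple of $t^\alpha e^{-t^\alpha}$ for $t>0$.

For $\alpha<2$, the odd part of $g$ is therefore a multiple of the score for $b$. For $\alpha=2$, it is zero, because $\hat g$ is entire. At $b=0$, the scores for $\alpha$ and $\gamma$ are even, while those for $\theta$ and $b$ are odd. So $g^*$ is odd, and it is orthogonal to the score for $b$. Hence $g^*\perp g$ for all such $g$, and $g^*\in\mathcal S(\mathcal K)$. $\square$
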